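# From Predictor to Mechanism: Post-Hoc Recovery of Polynomial Causal Equations from a Regression Function under Noise-Tail Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a trained regression model reveal which of its inputs cause the outcome? The Normalised Sensitivity Ratio answers this using data from three or more environments in which the causal features keep the same distribution. We show that, under explicit noise conditions, the optimal predictor already contains the structural equations.

Consider a linear structural causal model in which the outcome has at least two direct effects, and the noise is log-concave with regular tails strictly between exponential and Gaussian. Up to a bounded term, the predictor's largest response to an input shift is the support function of a simplex. The vertices are the structural equations of the outcome and its effects. This holds for squared, quantile and Huber losses, for training on pooled environments with bounded offsets, and under arbitrary shifts of the causal features.

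For polynomial mechanisms with effects linear in the outcome, we prove identification in two further regimes. One has exponential tails with balanced rates. The other has Gaussian noise, independent bounded random offsets and at least three effects.

The predictor alone singles out the causal equation under a graphical shielding condition. Without that condition, unlabelled and unselected data from one environment suffice. We also give a finite-query guarantee for linear models with balanced exponential tails, and show that non-Gaussianity alone is not enough.

## 1 Introduction

A clinic licenses a model that predicts kidney function from routine measurements. Some of the measurements influence kidney function, and others respond to it. Both kinds improve accuracy, so the model uses both. The clinic wants to know which are which. It can query the model, but it has neither the vendor's training data nor a list of the sites that supplied them.

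Vlontzos et al. (2026) posed this post-hoc problem and proposed the Normalised Sensitivity Ratio (NSR), which compares a model's sensitivities across $K\ge3$ environments. Their guarantee requires the causal features to have the same distribution in every environment. The reason is that, for a linear predictor, the model's weights cancel out of NSR. The statistic then depends only on the feature marginals, so a cause whose distribution shifts can look spurious.

We ask how much can be learned from the predictor itself. Every structural equation that contains the outcome supplies one estimate of it, and the optimal predictor combines these estimates. Under Gaussian noise the combination is a fixed average, from which the terms cannot be recovered. Under suitable non-Gaussian noise the weights depend on the input, and at some inputs the predictor follows a single equation. Its sensitivities there are that equation's coefficients. We make four contributions.

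*(i) An identification formula.* In a linear model with log-concave noise and flat tails, the worst-case sensitivity ratio of the optimal predictor determines the equations of the outcome and its effects (Theorem 1). A balance condition is required. It is automatic when there are at least two effects and the tails are lighter than exponential. No data are used, and bounded batch offsets and bounded model error are allowed.

*(ii) Nonlinear mechanisms and Gaussian noise.* Polynomial equations of unknown degree, with effects linear in the outcome, are identified under balanced exponential tails. They are also identified under Gaussian noise with independent bounded random offsets and at least three effects (Theorem 2).

*(iii) Recovery of the causal features.* The causal equation can be picked out with no data under a shielding condition, or from the feature distribution of one unselected environment (Theorem 3). For linear models with balanced exponential tails, finitely many queries to a sufficiently accurate model suffice (Theorem 4).

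*(iv) Failure modes.* For any number of effects, there are smooth, log-concave, non-Gaussian noises for which the regression function does not determine the causal features (Theorem 5).

## 2 Related Work

**Invariant learning.** Invariant Causal Prediction (ICP; Peters et al., 2016) and Invariant Risk Minimization (IRM; Arjovsky et al., 2019) use labelled data from several environments. The underlying search problem is NP-hard in general (Gu et al., 2025). Montagna and Locatello (2026) identify general invertible models from the joint distributions in a base environment and two auxiliary ones. Our model class is narrower, but our input is one scalar function.

**Identification from one distribution.** Linear non-Gaussian models (Shimizu et al., 2006) and restricted additive noise models (Peters et al., 2014) are identifiable from the joint law. Later work uses derivatives of the joint density (Rolland et al., 2022; Montagna et al., 2024), restricts the target's mechanism (Bodik and Chavez-Demoulin, 2023), or allows hard selection (Qiu et al., 2026). A regression function supplies neither a density nor residuals to test. To our knowledge, no earlier result identifies the causal parents from the regression function alone when effects are among its inputs.

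**Sensitivity and attribution methods.** Partial dependence has a causal meaning when a suitable graph is already known (Zhao and Hastie, 2021). Janzing and Schölkopf (2018) estimate confounding by comparing a regression vector with the feature covariance.

**Location estimation.** Our predictor is a Pitman (1939) estimator applied to unknown functions of the input. Kagan, Linnik and Rao (1965) showed that, for three or more i.i.d. centred observations, it equals the sample mean only under normality. The monotonicity argument we use goes back to Karlin and Rubin (1956). Limits of posteriors under conflicting observations are also classical (Dawid, 1973; O'Hagan and Pericchi, 2012). Recovering a simplex from nearly pure mixtures is the separability idea of Donoho and Stodden (2003). Our contribution is the inverse problem of recovering the unknown functions from the estimator.

## 3 Problem Setup

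**The setting.** Features $X\in\mathbb R^p$ and an outcome $Y\in\mathbb R$ follow an unknown acyclic graph. The *causal features* $\mathcal C$ are the parents of $Y$. The *effects* $\mathcal D$ are its children. Put $k=|\mathcal D|$ and $I=\{0\}\cup\mathcal D$. Each training unit comes from an unrecorded environment $E$, which may take one value or many.

**Data-generating process.**

**Definition 1 (Polynomial SCM).** In a polynomial structural causal model (SCM), given $E=e$,
$$
Y=t_0(X)+\beta_0(e)+\zeta_0,\qquad
X_c=g_c(X)+\gamma_c\bigl(Y-\beta_c(e)-\zeta_c\bigr)\quad(c\in\mathcal D),
$$
where:

- $t_0$ is a polynomial whose variables are exactly $\mathcal C$, $g_c$ is a polynomial in the feature parents of $X_c$, and $\gamma_c\ne0$.
- The offsets satisfy $|\beta_i(e)|\le M$.
- The $\zeta_i$ are independent exogenous noises, independent of $E$, with densities $q_i=e^{-\phi_i}$ for convex $\phi_i:\mathbb R\to\mathbb R$.
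- Every other feature has an arbitrary positive density given its parents and $e$.
- Units enter the training set with any positive probability depending on $(x,e)$.

Put $t_c(x)=(x_c-g_c(x))/\gamma_c$, so that $Y=t_i(X)+\beta_i(E)+\zeta_i$ for every $i\in I$. We call the $t_i$ the *equations* and $t_0$ the *causal equation*. Equations that differ by a constant are regarded as equal. The SCM is *linear* if all $t_i$ are linear forms.

Relative to the law of $E$, the training density is
$$
W(x,e)\prod_{i\in I}q_i\bigl(y-t_i(x)-\beta_i(e)\bigr),\tag{1}
$$
where $W$ collects the other mechanisms and the selection.

The causal marginals may shift arbitrarily, the outcome may have its own offset, and $E$ may confound all variables. In the model of Vlontzos et al. (2026), no feature responds to $Y$, so the optimal predictor ignores the spurious features. Here it can rely on them heavily.

**The predictor.** Let $\Lambda$ be a convex loss of at most polynomial growth that tends to infinity at $\pm\infty$. Squared, quantile and Huber losses qualify. The optimal predictor is
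$$
f(x)=\arg\min_a\ \mathbb E[\Lambda(a-Y)\mid X=x],
$$
with the conditional law given by (1). The auditor can query an approximation $\hat f$ of $f$.

**What the sensitivity ratio measures.** For a shift $v\in\mathbb R^p$, define
$$
S(v)=\sup_x\,[\hat f(x+v)-\hat f(x)],\qquad
\operatorname{SR}(v)=\lim_{R\to\infty}S(Rv)/R .
$$
Thus $\operatorname{SR}(v)$ is the largest change in output per unit of a large shift along $v$. It depends only on $\hat f$.

## 4 Theoretical Analysis

Write $\phi_i'$ for the right derivative, and put $a_i^\pm=\lim_{r\to\pm\infty}\phi_i'(r)$. These *tail rates* may be infinite, and satisfy $a_i^-<0<a_i^+$. Each theorem states which of the following conditions it uses. Full proofs are in the appendix.

**Assumption 1 (Flat tails).** For every $i$, $\phi_i'(r+1)-\phi_i'(r)\to0$ as $|r|\to\infty$.

**Assumption 2 (Exponential tails without ties).** All rates are finite, and $\sum_{i\in I}a_i^{\epsilon_i}\neq0$ for every sign vector $\epsilon$.

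A feature $j$ is a *pivot* of an equation $t$ if $\partial_jt$ is a nonzero constant.

**Assumption 3 (Shielding).** Every pivot of $t_0$ occurs in every $t_c$, $c\in\mathcal D$.

Assumption 1 covers Laplace and logistic noise. It also covers densities proportional to $\exp(-|r/\sigma_i|^{\alpha_i})$ with $1<\alpha_i<2$. Assumption 2 implies Assumption 1, and its no-tie condition holds for almost all rates. Assumption 3 holds if no cause enters $t_0$ purely linearly. It also holds if every cause is a parent of every effect.

The balance condition is expressed by the following notion.

**Definition 2 (Decisive equation).** Equation $i$ is *decisive* if there are sequences with $|r_j^{(n)}|\to\infty$, for $j\ne i$, such that
$$
-\sum_{j\ne i}\phi_j'(r_j^{(n)})\to\theta\in(a_i^-,a_i^+).
$$

Under Assumption 2, this says that flipping $\epsilon_i$ changes the sign of $\sum_ja_j^{\epsilon_j}$ for some $\epsilon$. In other words, equation $i$ can swing a vote weighted by the tail rates.

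### 4.1 Identification

**Theorem 1 (Sensitivity simplex).** Consider a linear SCM satisfying Assumption 1, and let $\sup|\hat f-f|\le\delta<\infty$.

(i) If every equation is decisive, then for every $v$,
$$
\Bigl|S(v)-\max_{i\in I}t_i(v)\Bigr|\le2(M+\delta),
\qquad\text{and hence}\qquad
\operatorname{SR}(v)=\max_{i\in I}t_i(v).
$$
So $\operatorname{SR}$ is the support function of a $k$-dimensional simplex whose vertices are the coefficient vectors of the equations.

(ii) If $k\ge2$ and all tail rates are infinite, then every equation is decisive.

*Proof sketch.* Without offsets, $f$ is a monotone, translation-equivariant function of $(t_i(x))_{i\in I}$. This gives the upper bound. For the lower bound, send all equations except $i$ far away in directions where their pulls balance. Flat tails make the remaining pull constant, so the predictor follows $t_i$.

**Theorem 2 (Polynomial identification).** Let two polynomial SCMs, of any degrees, have optimal predictors $f$ and $\tilde f$.

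(i) Suppose both satisfy Assumption 2 and $f-\tilde f$ is bounded. Then they have the same decisive equations. Their losses may differ.

(ii) Suppose in addition that each has one environment, the loss is squared, $f=\tilde f$, and at least two equations are decisive. Then they have the same set of equations.

(iii) Suppose instead that the loss is squared and that each SCM has:

- Gaussian noises $\zeta_i$ and at least three effects;
- independent, non-degenerate offsets $\beta_i(E)$, $i\in I$;
- a factor $W$ that does not depend on $e$.

If $f=\tilde f$ on a nonempty open set, then they have the same set of equations.

For symmetric noise, the decisiveness condition in (ii) says that no tail rate exceeds the sum of the others.

**Theorem 3 (Selecting the causal equation).** Suppose the unordered set of equations of a polynomial SCM is known.

(i) While more than one equation remains, delete any equation with a pivot that occurs in no other remaining equation. Under Assumption 3, this procedure ends with $t_0$. Moreover, every SCM with these equations has causal equation $t_0$.

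(ii) Suppose some pivot of $t_0$ is absent from $t_c$, where the effect $c$ has no effect among its parents. With one environment, some SCM with the same predictor has causal equation $t_c$.

(iii) In any single environment without selection in which $t_0(X)$ has finite variance, $t_0$ is the unique equation minimising $\operatorname{Var}t_i(X)$.

**Interpretation.** Under Theorem 1 and shielding, the trained model determines the causal features, their coefficients, and the causal predictor $t_0$. Without shielding, it determines a list of $k+1$ candidates, and unlabelled data select the right one. The rule in (iii) is a variance ordering, in the spirit of Chen et al. (2019).

The conditions restrict the tails of the total disturbance $\beta_i(E)+\zeta_i$ but leave its bulk flexible. In Theorems 1 and 2(iii), it can approximate any law in distribution.

### 4.2 Finite-Sample Behaviour

A model fitted to finite data is accurate only on a bounded region. Consider the following procedure. Draw $N$ points independently and uniformly from $[-R,R]^p$. At each point $x$, record the vector with entries
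$$
\bigl(\hat f(x+he_j)-\hat f(x)\bigr)/h,\qquad j=1,\dots,p,
$$
where $e_j$ is the $j$th unit vector and $h>0$. This takes $N(p+1)$ queries.

**Theorem 4 (Finite queries, imperfect model).** Consider a linear SCM satisfying Assumption 2 in which every equation is decisive. There are constants $C_0$ and $\pi_0>0$, depending only on the SCM and the loss, with the following property. Put
$$
\eta=\frac{2(C_0+1)}h,\qquad
\kappa=\frac{\operatorname{vol}\{x\in[-R,R+h]^p:\ |\hat f(x)-f(x)|>1\}}{(2R)^p}.
$$
With probability at least
$$
1-(k+1)e^{-\pi_0N}-N\bigl(k^2h/R+(p+1)\kappa\bigr),
$$
every recorded vector is within $\eta$ of an equation in the maximum norm, and every equation is obtained.

On this event, if all nonzero coefficients exceed $2\eta$ in magnitude, thresholding at $\eta$ recovers all supports. Under Assumption 3 it recovers $\mathcal C$ exactly.

**Interpretation.** If the training density of $X$ is at least $b>0$ on the query region, then
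$$
\kappa\le\frac{\mathbb E(\hat f-f)^2}{b(2R)^p}.
$$
For a given confidence level, one can therefore fix $h$, $N$ and $R$, and any mean-square consistent learner eventually meets the requirement. The region may reach far into the tails, so $b$ can be very small.

### 4.3 Failure Modes

**Theorem 5 (Failure modes).** Take one environment, squared loss and $k\ge1$. Let $\ell$ be any linear form in the features outside $\mathcal D$. In cases (i)–(iii), some SCM with causal equation $t_0+\ell$ has the same predictor. In case (iv), some such SCM has the same predictor up to a bounded difference.

(i) **Gaussian noise.** All $\zeta_i$ are Gaussian.

(ii) **One matched effect.** There is one effect, and the two noises have the same symmetric law.

(iii) **Opposed log-gamma noise.** The densities are $q_0(r)\propto\exp(kr-e^r)$ and $q_c(r)=\exp(-r-e^{-r})$.

(iv) **An outvoted causal equation.** Assumption 2 holds and $t_0$ is not decisive.

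**Interpretation.** Non-Gaussianity identifies a linear SCM from its joint law. Case (iii) shows that it does not suffice for the regression function, however many effects there are. Case (iv) shows that, under Assumption 2, the causal equation must be decisive if any bounded model error is to be tolerated.

Some restriction on the mechanisms is also unavoidable. If $t_0$ could be any function, the model $Y=f(X)+\zeta_0$ would explain every regression function.

### 4.4 Relationship to NSR, IRM and ICP

NSR needs three recorded environments and stable causal marginals. ICP and IRM need labels, variation between environments and an invariant outcome mechanism. Theorem 1 needs none of these. In exchange, it needs tail conditions and a model flexible enough to approximate the optimal predictor, which is nonlinear when $k\ge1$.

Proxy features, which attenuate NSR, do not weaken Theorem 1. If the model receives $AX$ for an unknown invertible matrix $A$, a change of variables shows that the vertices become $t_i\circ A^{-1}$. Theorem 3(iii) then selects the causal predictor without recovering $A$.

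## 5 Worked Example

Take one environment, independent standard Laplace noises, and
$$
Y=X_1+\zeta_0,\qquad X_2=X_1+Y-\zeta_2,\qquad X_3=2X_1+Y-\zeta_3 .
$$
The equations are $x_1$, $x_2-x_1$ and $x_3-2x_1$. The best linear predictor is their average, $(x_2+x_3-2x_1)/3$. It gives the only cause the wrong sign.

The optimal predictor is instead within a constant of their median, by Lemma 3 below. Finite differences with $1\ll h\ll R$ approach the following values.

| Query point | Values of the three equations | Sensitivity vector |
|---|---|---|
| $R(0,1,-1)$ | $(0,R,-R)$ | $(1,0,0)$ |
| $R(1,1,1)$ | $(R,0,-R)$ | $(-1,1,0)$ |
| $R(1,0,2)$ | $(R,-R,0)$ | $(-2,0,1)$ |

Features 2 and 3 each occur in only one vector. Deleting those two vectors leaves $(1,0,0)$. Hence $X_1$ is the cause, with coefficient one, whatever its distribution.

## 6 Conclusion

Under the noise conditions above, an optimal predictor that relies on spurious features still contains the causal equation. Post-hoc identification then needs neither multiple environments nor stable causal marginals. Under shielding, it needs no data.

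The results concern real-valued outcomes, polynomial mechanisms and effects that are linear in the outcome. Polynomial noise tails are not covered. Parts (ii) and (iii) of Theorem 2 concern exact predictors, and Theorem 4 can require accuracy at rare inputs. We ran no experiments, so how closely fitted models approach the vertices remains an empirical question.

## References

- Arjovsky, Bottou, Gulrajani and Lopez-Paz (2019). Invariant risk minimization. arXiv:1907.02893.
- Bodik and Chavez-Demoulin (2023). Structural restrictions in local causal discovery. arXiv:2307.16048.
- Chen, Drton and Wang (2019). On causal discovery with an equal-variance assumption. *Biometrika* 106.
- Dawid (1973). Posterior expectations for large observations. *Biometrika* 60.
- Donoho and Stodden (2003). When does non-negative matrix factorization give a correct decomposition into parts? *NIPS*.
- Gu, Fang, Xu, Guo and Fan (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.
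- Janzing and Schölkopf (2018). Detecting confounding in multivariate linear models via spectral analysis. *J. Causal Inference* 6.
- Kagan, Linnik and Rao (1965). On a characterization of the normal law based on a property of the sample average. *Sankhyā A* 27.
- Karlin and Rubin (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.* 27.
- Montagna, Faller, Blöbaum, Kirschbaum and Locatello (2024). Score matching through the roof. arXiv:2407.18755.
- Montagna and Locatello (2026). Causal learning with the invariance principle. arXiv:2605.13589.
- O'Hagan and Pericchi (2012). Bayesian heavy-tailed models and conflict resolution: a review. *Braz. J. Probab. Stat.* 26.
- Peters, Bühlmann and Meinshausen (2016). Causal inference by using invariant prediction. *JRSS B* 78.
- Peters, Mooij, Janzing and Schölkopf (2014). Causal discovery with continuous additive noise models. *JMLR* 15.
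- Pitman (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30.
- Qiu, Montagna, Huang and Locatello (2026). Causal discovery under hard selection bias. arXiv:2610.18075.
- Rolland et al. (2022). Score matching enables causal discovery of nonlinear additive noise models. arXiv:2203.04413.
- Shimizu, Hoyer, Hyvärinen and Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
- Vlontzos, Papanastasiou, Kainz and Tsaftaris (2026). From training to deployment: post-hoc causal feature identification via sensitivity ratios. arXiv:2607.25546.
- Zhao and Hastie (2021). Causal interpretations of black-box models. *J. Bus. Econ. Stat.* 39.

## A Supplementary Material

### A.1 Preliminary Lemmas

For a positive density $\rho$ with all moments finite, let $T(\rho)$ minimise $a\mapsto\int\Lambda(a-y)\rho(y)\,dy$.

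**Lemma 1 (Optimal predictions).** The minimiser is unique and translation-equivariant. Moreover:

(a) If $\rho_2/\rho_1$ is nondecreasing, then $T(\rho_1)\le T(\rho_2)$.

(b) If all components of a mixture have $T\in[a,b]$, so does the mixture.

(c) If unnormalised densities converge pointwise to a positive function under a common envelope $Ce^{-c|y|}$, their values of $T$ converge to that of the limit.

*Proof.* The objective has derivative $G_\rho(a)=\int\Lambda'(a-y)\rho(y)\,dy$. The function $\Lambda'$ is nondecreasing and takes both signs, and $\rho>0$. So $G_\rho$ is continuous, strictly increasing and has a unique zero. Equivariance is immediate.

In (a), $\rho_2$ stochastically dominates $\rho_1$, so $G_{\rho_2}\le G_{\rho_1}$. In (b), the inequalities $G(a)\le0\le G(b)$ are preserved by mixing. In (c), dominated convergence gives pointwise convergence of $G$, and strict monotonicity gives convergence of the zeros. ∎

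For $u\in\mathbb R^I$, put
$$
\rho_u(y)\propto\exp\Bigl(-\sum_i\phi_i(y-u_i)\Bigr),\qquad \Psi(u)=T(\rho_u).
$$
If $u\le u'$ coordinatewise, convexity makes $\rho_{u'}/\rho_u$ nondecreasing. So $\Psi$ is monotone. It also satisfies $\Psi(u+a\mathbf 1)=\Psi(u)+a$. Hence
$$
\min_i d_i\le\Psi(u+d)-\Psi(u)\le\max_i d_i .\tag{2}
$$
Write $t(x)=(t_i(x))_{i\in I}$. By (1), the law of $Y$ given $X=x$ is a mixture of the densities $\rho_{t(x)+\beta(e)}$. Lemma 1(b) and (2) give
$$
|f(x)-\Psi(t(x))|\le M.\tag{3}
$$

Call a nonzero linear combination of the polynomials $t_c-t_0$ a *contrast*.

**Lemma 2 (Coordinates and rays).**

(a) The map $x\mapsto\bigl((t_c-t_0)_{c\in\mathcal D},(x_j)_{j\notin\mathcal D}\bigr)$ is a bijection of $\mathbb R^p$ with polynomial inverse and constant nonzero Jacobian determinant. In particular, the equations are affinely independent modulo constants.

Now let $(z,z')\in\mathbb R\times\mathbb R^{p-1}$ be obtained from these coordinates by an invertible linear change.

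(b) If a contrast of any polynomial SCM is a polynomial in $z$ alone, then it equals $\lambda z+b$ with $\lambda\ne0$.

(c) Take finitely many polynomials, none of which depends on $z$ alone, and a nonempty open cone in $\mathbb R^{p-1}$. The cone contains an $\omega$ with the following property. For $z$ outside a finite set, each polynomial tends to $\pm\infty$ along $(z,R\omega)$ as $R\to\infty$, with a sign that is locally constant in $z$.

*Proof.* (a) In topological order, $t_c-t_0$ equals $x_c/\gamma_c$ plus a polynomial in the non-effects and earlier effects. Solve successively.

(b) By (a), applied to its own SCM, the contrast has nonzero gradient everywhere on $\mathbb C^p$. If it equals $P(z)$, then $P'$ has no complex root.

(c) Let $P_*(z,z')$ be the part of $P$ of highest degree in $z'$. This degree is positive. Choose $\omega$ so that $P_*(\cdot,\omega)\not\equiv0$ for every given $P$, which excludes only a proper algebraic set. Away from the roots of these polynomials, $P(z,R\omega)$ diverges with the sign of $P_*(z,\omega)$. ∎

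Under Assumption 2, let $\operatorname{med}(u)$ be the point where the nondecreasing step function
$$
y\mapsto\sum_i a_i^{\operatorname{sign}(y-u_i)}
$$
changes sign. This is a weighted median. The sign of the sum is unaffected by non-decisive indices. Therefore $\operatorname{med}(u)$ depends only on the decisive coordinates and equals one of them. Which one it equals is determined by the ordering of the $u_i$, and each decisive index is selected by some strict ordering.

**Lemma 3 (Median approximation).** Under Assumption 2, $\log\rho_u$ is Lipschitz uniformly in $u$. There are constants $C,c>0$ such that, for all $u$ and $w$,
$$
\frac{\rho_u(\operatorname{med}(u)+w)}{\rho_u(\operatorname{med}(u))}\le Ce^{-c|w|},
\qquad
|\Psi(u)-\operatorname{med}(u)|\le C .
$$

*Proof.* Put $\Phi(y)=\sum_i\phi_i(y-u_i)$. Then $|\Phi'|\le B:=\sum_i\max(a_i^+,-a_i^-)$.

Let $2c=\min_\epsilon|\sum_ia_i^{\epsilon_i}|>0$. Choose $L>0$ so that each $\phi_i'$ is within $c/(k+1)$ of $a_i^+$ on $[L,\infty)$ and of $a_i^-$ on $(-\infty,-L]$.

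Write $m=\operatorname{med}(u)$. For $y\ge m+L$,
$$
\Phi'(y)\ge\sum_{u_i\le m}a_i^++\sum_{u_i>m}a_i^--c\ge c.
$$
Likewise, $\Phi'(y)\le-c$ for $y\le m-L$. This proves the envelope.

Now compare $\rho_u(m+\cdot)$ with the fixed density whose negative logarithm has slope $-B$ below $L$ and slope $c$ above $L$. Lemma 1(a) bounds $\Psi(u)-m$ above by a constant. The lower bound is symmetric. ∎

### A.2 Full Proof of Theorem 1

**Part (i).** Fix a decisive $i$, with sequences $r_j^{(n)}$ and limit $\theta$ as in Definition 2. Put $u_i^{(n)}=0$ and $u_j^{(n)}=-r_j^{(n)}$ for $j\ne i$.

For fixed $d\in\mathbb R^I$, the derivative of $-\log\rho_{u^{(n)}+d}$ is
$$
\phi_i'(y-d_i)+\sum_{j\ne i}\phi_j'(r_j^{(n)}+y-d_j).
$$
By Assumption 1 and monotonicity, this converges locally uniformly to $\phi_i'(y-d_i)-\theta$.

Since $a_i^-<\theta<a_i^+$, the limit is negative at some point and positive at a later one. All these derivatives are nondecreasing in $y$. So for large $n$ the densities, rescaled to equal one at zero, share an exponential envelope. Lemma 1(c) gives
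$$
\Psi(u^{(n)}+d)\to d_i+T(q_i^\theta),\qquad q_i^\theta(y)\propto q_i(y)e^{\theta y}.
$$
Subtracting the case $d=0$ shows that $\Psi(u^{(n)}+d)-\Psi(u^{(n)})\to d_i$. Every $i$ is decisive, so together with (2),
$$
\sup_u\,[\Psi(u+d)-\Psi(u)]=\max_id_i .
$$

The increment is unchanged when a multiple of $\mathbf 1$ is added to $u$. By Lemma 2(a), every $u$ equals some $t(x)$ up to such a multiple. Since $t(x+v)=t(x)+t(v)$,
$$
\sup_x\,[\Psi(t(x+v))-\Psi(t(x))]=\max_it_i(v).
$$
By (3), $|\hat f-\Psi\circ t|\le M+\delta$, which proves the stated bound. Applying it to $Rv$ and dividing by $R$ gives the formula for $\operatorname{SR}$. A support function determines its compact convex set, and affine independence makes every equation a vertex.

**Part (ii).** Fix $i$ and choose $l\ne i$. Set $r_j^{(n)}=n$ for the $k-1\ge1$ remaining indices. Then
$$
b_n:=-\sum_{j\ne i,l}\phi_j'(n)\to-\infty .
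$$
Let $r_l^{(n)}=\inf\{r:\phi_l'(r)\ge b_n\}$. Since $a_l^\pm=\pm\infty$, this is finite and tends to $-\infty$. Moreover,
$$
0\le\phi_l'(r_l^{(n)})-b_n\le\phi_l'(r_l^{(n)})-\phi_l'(r_l^{(n)}-1)\to0 .
$$
So Definition 2 holds with $\theta=0$. ∎

### A.3 Full Proof of Theorem 2

Tildes denote the second SCM. In each part we prove one inclusion between the sets of equations. The other follows by symmetry.

**Part (i).** Let $i$ be decisive. In the coordinates of Lemma 2(a), $\operatorname{med}(t)=t_i$ on a nonempty open cone. By (3) and Lemma 3, the minimum of $|t_i-\tilde t_l|$ over decisive $l$ is bounded on this cone.

Suppose all these polynomial differences are nonconstant. Choose a direction in the cone at which none of their leading homogeneous parts vanishes. All of them diverge along that ray, which is a contradiction. So $t_i$ equals some decisive $\tilde t_l$ up to a constant.

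**Part (ii).** Absorb the constant offsets into the noises. Let $j$ be non-decisive and $i$ decisive. By (i), after relabelling and moving a constant into the noise, we may assume $\tilde t_i=t_i$.

*Step 1: a nonconstant limit.* Choose a sign vector $\epsilon$ for which flipping $\epsilon_i$ changes the sign of the weighted vote. Use the coordinate $z=t_j-t_i$. Let $z'$ consist of the other differences $t_l-t_i$ and the non-effects. Consider the cone on which $\operatorname{sign}(t_i-t_l)=\epsilon_l$ for all $l\ne i,j$.

Since $j$ is not decisive, $\operatorname{med}(t)=t_i$ on this cone for every $z$. Lemma 3 therefore gives an envelope for the density of $Y-t_i$ that is uniform in $z$ and $z'$. Along any ray $(z,R\omega)$ in the cone, $f-t_i$ converges to the mean $F(z)$ of the density proportional to
$$
q_i(w)\,q_j(w-z)\,e^{-\vartheta w},\qquad \vartheta=\sum_{l\ne i,j}a_l^{\epsilon_l}.
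$$
The same envelope shows that $F$ is continuous. As $z\to\pm\infty$, it tends to the mean of the density proportional to $q_i(w)e^{-(\vartheta+a_j^\mp)w}$. The mean of an exponentially tilted density is strictly monotone in the tilt, so these limits differ. Thus $F$ is nonconstant.

*Step 2: a matching contrast.* Suppose that no $\tilde t_l-t_i$ with $l\ne i$ depends on $z$ alone. Choose $\omega$ by Lemma 2(c), so that all these differences diverge for $z$ outside a finite set.

Along the ray, $\tilde f-t_i=f-t_i$ is bounded. So Lemma 3 also gives an envelope around $t_i$ in the second SCM. Hence $F(z)$ is the mean of $\tilde q_i$ under one of finitely many tilts. A continuous function that takes finitely many values outside a finite set is constant, contradicting Step 1.

By Lemma 2(b), some $l$ therefore satisfies, modulo constants,
$$
\tilde t_l=t_i+\lambda(t_j-t_i),\qquad\lambda\ne0 .
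$$

*Step 3: intersecting two lines.* Repeat the argument with another decisive index $i'$. This gives $\tilde t_{l'}=t_{i'}+\lambda'(t_j-t_{i'})$ with $\lambda'\neq0$.

Both $\tilde t_l$ and $\tilde t_{l'}$ lie in the affine plane through $t_i,t_{i'},t_j$, and neither lies on the line through $t_i,t_{i'}$. By affine independence, that plane contains at most three equations of the second SCM. Two of them are $t_i$ and $t_{i'}$, so $l=l'$. The line through $t_i,t_j$ meets the line through $t_{i'},t_j$ only at $t_j$. Hence $\tilde t_l=t_j$.

**Part (iii).**

*Step 1: the polynomial part.* Let $\tau_i=1/\operatorname{Var}\zeta_i$. Completing the square shows that the density of $\zeta_i+\beta_i(E)$ is proportional to
$$
e^{-\tau_ir^2/2}H_i(r),\qquad H_i(r)=\int e^{sr}\,\nu_i(ds).
$$
Here $\nu_i$ is a finite positive measure whose compact support has endpoints $s_i^-<s_i^+$.

Put $\tau=\sum_i\tau_i$, $\bar t=\sum_i\tau_it_i/\tau$ and $u_i=t_i-\bar t$. The $u_i$ are contrasts, and their only linear relation is $\sum_i\tau_iu_i=0$. The offsets are independent and $W$ is free of $e$. Integrating (1) over $e$ therefore shows that $Y-\bar t$ has conditional density proportional to
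$$
e^{-\tau w^2/2}\prod_iH_i(w-u_i).
$$
Writing $\Sigma=\sum_is_i$, its mean is
$$
f-\bar t=\frac1\tau\,
\frac{\int\Sigma\,e^{\Sigma^2/(2\tau)-s\cdot u}\prod_i\nu_i(ds_i)}
{\int e^{\Sigma^2/(2\tau)-s\cdot u}\prod_i\nu_i(ds_i)} .\tag{4}
$$
This is bounded and real-analytic. So $f=\tilde f$ everywhere. The polynomials $\bar t$ of the two SCMs have bounded difference, and hence differ by a constant.

*Step 2: limits along rays.* Fix $i$ and take $z=u_i$ as the first coordinate. Every nonconstant sign pattern $\epsilon=(\epsilon_j)_{j\ne i}$ is attained by $(-u_j(0,\omega))_{j\ne i}$ on a nonempty open cone of directions $\omega$.

As $r\to\pm\infty$, we have $H_j(w+r)/H_j(r)\to e^{s_j^\pm w}$, and these ratios are bounded by $e^{C|w|}$. Along $(z,R\omega)$, dominated convergence gives
$$
f-\bar t\ \to\ F_\epsilon(z):=\theta_\epsilon+\psi_i(z-\theta_\epsilon),
\qquad \theta_\epsilon=\frac1\tau\sum_{j\ne i}s_j^{\epsilon_j}.\tag{5}
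$$
Here $\psi_i$ is the right side of (4) with only index $i$ retained and $\tau$ unchanged. It is analytic, with distinct limits $s_i^\mp/\tau$ at $\pm\infty$.

*Step 3: a matching contrast.* Suppose that no $\tilde u_l$ depends on $z$ alone. Choose $\omega$ by Lemma 2(c) and compute the same limit in the second SCM. It takes finitely many values for $z$ outside a finite set, which contradicts (5).

So $\tilde u_l=\lambda z+b$ for some $l$, with $\lambda\ne0$. This $l$ is unique, because no two of the $\tilde u_l$ are proportional modulo constants. Apply Lemma 2(c) to the other $\tilde u$'s. On an interval of $z$ where their limiting signs are fixed,
$$
F_\epsilon(z)=c_0+\tilde\theta_\epsilon+\tilde\psi_l(\lambda z+b-\tilde\theta_\epsilon).\tag{6}
$$
Here $\tilde\theta_\epsilon$ is a constant, and $c_0$ is the constant from Step 1. By analyticity, (6) holds for all $z$.

*Step 4: the scale.* Since $k\ge3$, there are two nonconstant patterns $\epsilon,\epsilon'$ that differ in exactly one position. Then $d=\theta_{\epsilon'}-\theta_\epsilon\ne0$. Put $\tilde d=\tilde\theta_{\epsilon'}-\tilde\theta_\epsilon$. Equations (5) and (6) give
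$$
F_\epsilon(z-d)+d=F_{\epsilon'}(z)=F_\epsilon(z-\tilde d/\lambda)+\tilde d .
$$
Letting $z\to\infty$ shows that $\tilde d=d$. So $F_\epsilon$ is invariant under translation by $d(1-1/\lambda)$. Its limits at $\pm\infty$ differ, which forces $\lambda=1$. With Step 1, this gives $\tilde t_l=t_i$ up to a constant. ∎

### A.4 Full Proof of Theorem 3

**Part (i).** Under Assumption 3, $t_0$ cannot be deleted while any effect equation remains. The last remaining effect $c$ in topological order can always be deleted, because its pivot $x_c$ occurs in no earlier equation. So every run ends with $t_0$.

Take any other SCM with the same equations. Deleting its effect equations in reverse topological order is a valid run, and it ends with that SCM's causal equation. That equation is therefore $t_0$.

**Part (ii).** Absorb the offsets into the noises, and let $j$ be the pivot absent from $t_c$. Generate the variables in the following order.

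1. Draw $X_c$ and all non-effects other than $X_j$ as independent sources.
2. Set $Y=t_c(X)+\zeta_c$.
3. Solve $Y=t_0(X)+\zeta_0$ for $X_j$.
4. Generate the remaining effects in their original order.

Each step uses only variables already generated, and step 3 has the form required by Definition 1. The pairs $(t_i,q_i)$ are unchanged, so the predictor is unchanged.

**Part (iii).** In a fixed environment, $t_c(X)=t_0(X)+\zeta_0-\zeta_c$ up to a constant. The causal features do not descend from $Y$ or $X_c$, so the three terms are independent. Hence
$$
\operatorname{Var}t_c(X)=\operatorname{Var}t_0(X)+\operatorname{Var}\zeta_0+\operatorname{Var}\zeta_c>\operatorname{Var}t_0(X).\qquad∎
$$

### A.5 Full Proof of Theorem 4

By (3) and Lemma 3, $|f-\operatorname{med}(t)|\le C_0$ for some constant $C_0$. Let $\pi_0$ be the minimum over $i$ of the fraction of $[-1,1]^p$ on which $\operatorname{med}(t)=t_i$. Each such region is a cone with nonempty interior. So $\pi_0>0$, and the fractions are the same in $[-R,R]^p$.

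We exclude three events.

1. Some region receives no draw. This has probability at most $(k+1)e^{-\pi_0N}$.
2. Some draw satisfies $|(t_i-t_l)(x)|\le h\|t_i-t_l\|_\infty$ for a pair $i\ne l$, where the norm is that of the coefficient vector. Condition on all coordinates except one with the largest coefficient. The probability is then at most $h/R$ per draw and pair, and at most $Nk^2h/R$ in total.
3. Some query has $|\hat f-f|>1$. This has probability at most $N(p+1)\kappa$.

Outside these events, the equations have the same strict ordering at a draw $x$ and at every $x+he_j$. The median selects the same $t_i$ at all these points. So each recorded entry is within $2(C_0+1)/h=\eta$ of the corresponding coefficient of $t_i$, and every $i$ occurs.

Under the coefficient condition, keeping the entries of magnitude greater than $\eta$ gives the exact supports. Distinct equations have distinct supports, because $x_c$ occurs in $t_c$ and in no earlier equation. For linear equations, the procedure of Theorem 3(i) uses only supports. Under Assumption 3 it therefore returns $\mathcal C$. ∎

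### A.6 Full Proof of Theorem 5

In each alternative SCM, let the non-effects be independent sources and keep the order of the effects. Adding a multiple of $\ell$ to any equation then preserves Definition 1. Absorb the constant offsets into the equations.

**Part (i).** Up to a constant, $f=\sum_i\tau_it_i/\sum_i\tau_i$, where $\tau_i=1/\operatorname{Var}\zeta_i$. Add $\ell$ to $t_0$ and subtract $(\tau_0/\tau_c)\ell$ from one $t_c$.

**Part (ii).** The function $q(y-t_0)q(y-t_c)$ is symmetric about $(t_0+t_c)/2$ plus the centre of $q$. Replace $(t_0,t_c)$ by $(t_0+\ell,\,t_c-\ell)$.

**Part (iii).** The terms linear in $y$ cancel in (1). The conditional density is proportional to
$$
\exp\Bigl(-e^{y-t_0}-e^{-y}\sum_{c\in\mathcal D}e^{t_c}\Bigr).
$$
It is symmetric about
$$
f(x)=\tfrac12\log\sum_{c\in\mathcal D}e^{t_0(x)+t_c(x)} .
$$
This is unchanged when $\ell$ is added to $t_0$ and subtracted from every $t_c$.

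**Part (iv).** The median does not depend on $t_0$. By Lemma 3, replacing $t_0$ by $t_0+\ell$ changes the predictor by at most $2C$. ∎
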